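\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{On the universality of the Sinkhorn divergence\\ among symmetric divergences}
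\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu recently proved the convergence of graph Laplacians built from any smooth, symmetric, non-degenerate divergence on a compact manifold $\M$. The main example was the Sinkhorn divergence $S_\beta$ of a particle system parametrized by $\M$. We show that this example is the general case. Given such divergences $D_1,\dots,D_r$ and distinct regularization parameters $\beta_1,\dots,\beta_r$, there are a single smooth system $(\mu_p)_{p\in\M}$ of countably many particles on the real line and a constant $\lambda>0$ such that $S_{\beta_i}(\mu_p,\mu_q)=\lambda D_i(p,q)$ exactly, for all $p$, $q$ and $i$. In high enough dimension one can take $\lambda=1$, and finitely many particles suffice for approximation in any $C^k$ norm. Our measures have finite moments of all orders, and no stronger tail condition can be imposed. If $\sqrt D$ is not a metric, the least dimension in which $D$ equals $S_\beta$ has order $1/\beta$ as $\beta\to0$.
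\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}
Many manifold learning algorithms see their input only through a matrix of pairwise dissimilarities. When the data are probability measures $\mu_p$ indexed by a hidden manifold $\M$, a convenient dissimilarity is the Sinkhorn divergence $S_\beta$ \cite{GPC,Feydy}. Xu \cite{Xu} analyzes the resulting graph Laplacians in two stages. The first stage concerns an abstract divergence $D$ on $\M$ and uses only its smoothness, symmetry and non-degeneracy. The second verifies these properties for $D(p,q)=S_\beta(\mu_p,\mu_q)$, for instance when $\mu_p$ consists of particles whose positions depend smoothly on $p$.

It is natural to suspect that the abstraction discards something. Squared Euclidean distances are conditionally negative definite \cite{Schoenberg}, and Wasserstein distances obey the triangle inequality. The Sinkhorn divergence interpolates between the squared Wasserstein distance and the squared distance between the means, so it might satisfy weaker inequalities of its own, which a finer analysis could exploit. One might also expect the geometries learned from the same data at two values of $\beta$ to be related. This leads to our question. Which divergences on $\M$ are Sinkhorn divergences, and what does the divergence at one value of $\beta$ say about the divergence at another?

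\subsection{Contributions}
We prove that every divergence occurs, and that finitely many values of $\beta$ can be treated independently. The two classes that we compare are the following.

\begin{assumption}[Symmetric divergence]\label{as:div}
The function $D\colon\M\times\M\to\R$ is smooth and symmetric, vanishes on the diagonal and is positive off it. The form $g_p:=\frac12\mathrm{Hess}_pD(p,\cdot)$ is positive definite for every $p\in\M$.
\end{assumption}

\begin{assumption}[Particle system]\label{as:part}
We have $\mu_p=\sum_j a_j\delta_{\iota_j(p)}$, where $j$ runs over a finite or countable set. The weights $a_j>0$ sum to $1$ and do not depend on $p$. The maps $\iota_j\colon\M\to\R^d$ are smooth, $\iota_j(p)\ne\iota_l(p)$ for $j\neq l$, and
\begin{equation}\label{eq:tempered}
\sum_j a_j\|\iota_j\|_{C^k}^k<\infty\qquad\text{for every }k\ge1 .
\end{equation}
\end{assumption}

These are modeled on the divergences and particle systems of \cite{Xu}, with two changes. We allow countably many particles, and we ask for smoothness of $D$ away from the diagonal too. (A divergence that is smooth only near the diagonal agrees on a neighborhood of the diagonal with one satisfying Assumption \ref{as:div}.)

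\begin{theorem}[Universality]\label{thm:main}
Let $\beta_1,\dots,\beta_r>0$ be distinct, and let $D_1,\dots,D_r$ satisfy Assumption \ref{as:div}. There is $\lambda_0>0$ such that for every $\lambda\in(0,\lambda_0]$, some particle system on $\R$ satisfies
\begin{equation}\label{eq:main}
S_{\beta_i}(\mu_p,\mu_q)=\lambda D_i(p,q)\qquad\text{for all }p,q\in\M\text{ and }i=1,\dots,r .
\end{equation}
For every integer $d\ge1/\lambda_0$, some particle system in $\R^d$ satisfies \eqref{eq:main} with $\lambda=1$.
\end{theorem}

In a graph Laplacian, the factor $\lambda$ only rescales the bandwidth. Hence any theorem on graph Laplacians that holds for Sinkhorn divergences of particle systems on the line holds for all divergences satisfying Assumption \ref{as:div}. Moreover, one data set can exhibit $r$ arbitrary Riemannian geometries at $r$ arbitrarily close regularization parameters.

We complement Theorem \ref{thm:main} in three ways.
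\begin{enumerate}
\item Finite particle systems, the model of \cite{Xu}, achieve \eqref{eq:main} up to an arbitrarily small relative error in $C^k$ (Proposition \ref{prop:finite}).
\item By \eqref{eq:tempered}, each polynomial moment of $\mu_p$ is bounded in $p$. This is optimal. If one requires a bounded moment for any fixed function of faster than polynomial growth, only a meagre set of divergences can be realized (Theorem \ref{thm:sharp}). In particular, infinitely many particles are needed in general.
\item One cannot take $\lambda=1$ in a fixed dimension. If $\sqrt D$ is not a metric, the least dimension in which $D$ equals $S_\beta$ has order $1/\beta$ as $\beta\to0$ (Theorem \ref{thm:sharp}).
\end{enumerate}

The mechanism is a resonance. Place a particle of tiny mass $\tau$ at distance about $\sqrt{(\beta_i/2)\log(1/\tau)}$ from a heavy particle. To leading order, small motions of the light particle are invisible to $S_\beta$ for $\beta\ne\beta_i$, while at $\beta=\beta_i$ they produce a Jensen divergence. We show that sums of Jensen divergences are dense among all symmetric divergences, and then remove the approximation error with a fixed point argument.

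Section \ref{sec:prelim} fixes notation and reviews related work. Section \ref{sec:jensen} contains the density statement, which involves no optimal transport. Section \ref{sec:sink} proves Theorem \ref{thm:main} and presents its complements. Examples are in Section \ref{sec:ex} and open questions in Section \ref{sec:concl}. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Smooth means $C^\infty$, and spaces of smooth functions carry the $C^\infty$ topology unless we say otherwise. Constants $C$ may change from line to line. Table \ref{tab:notation} lists our notation.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
$\M$ & smooth, compact, connected manifold without boundary, of dimension $m\ge1$\\
$\dist$ & geodesic distance of an auxiliary Riemannian metric on $\M$\\
$\cE=\cE(\M)$ & Fr\'echet space of smooth symmetric functions on $\M\times\M$ that vanish on the diagonal\\
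$\cE_+$ & non-negative elements of $\cE$\\
$\cD$ & functions satisfying Assumption \ref{as:div}\\
{$[u]$} & the function $(p,q)\mapsto u(p)-u(q)$, for scalar or vector valued $u$\\
$G^\circ$ & the function $(p,q)\mapsto G(p,q)-\frac12G(p,p)-\frac12G(q,q)$\\
$\cP_2(\R^d)$, $W_2$ & probability measures with finite second moment, and the Wasserstein-2 distance\\
\hline
\end{tabular}
\end{table}

\subsection{Divergences and graph Laplacians}
By symmetry, the first derivatives of $E\in\cE$ vanish on the diagonal, so $|E|\le C\|E\|_{C^2}\dist^2$. An element $D\in\cE$ lies in $\cD$ if and only if $D\ge c\,\dist^2$ for some $c>0$. Thus $\cD$ is open in $\cE$ for the $C^2$ norm, and it is dense in $\cE_+$.

For $D\in\cD$, samples $x_1,\dots,x_N\in\M$ and a bandwidth $\eps>0$, the graph Laplacian with Gaussian weights is
\[
L^{(\eps,N)}f(x):=\sum_{j=1}^N e^{-D(x,x_j)/\eps}\big(f(x)-f(x_j)\big).
\]
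Suppose that $\M$ is orientable, that the samples are i.i.d.\ with density $P\in C^3(\M)$ with respect to the volume of $g$, and that $\eps_N\to0$ with $\eps_N\ge cN^{-1/(m+2+\alpha)}$ for some $c,\alpha>0$. Then \cite[Theorem 3.1]{Xu} states that for $f\in C^3(\M)$ and $x\in\M$, almost surely,
\begin{equation}\label{eq:xu}
\frac{L^{(\eps_N,N)}f(x)}{N\eps_N^{m/2+1}}\to c_m\big(P\Delta_gf-2g(\mathrm{grad}_gf,\mathrm{grad}_gP)\big)(x).
\end{equation}
Here $\Delta_g=-\mathrm{div}_g\mathrm{grad}_g$, and $c_m>0$ depends only on $m$. The proof rests on the estimate $D=d_g^2+O(d_g^4)$ \cite[Proposition 3.1]{Xu}. We use \eqref{eq:xu} only in Section \ref{sec:ex}.

\subsection{Sinkhorn divergences}
For $\mu,\nu\in\cP_2(\R^d)$ and $\beta>0$, let
\[
\OT_\beta(\mu,\nu):=\min_{X\sim\mu,\,Y\sim\nu}\E|X-Y|^2+\beta I(X;Y),\qquad S_\beta:=\OT_\beta^\circ .
\]
The mutual information $I(X;Y)$ is the Kullback--Leibler divergence of the joint law from $\mu\otimes\nu$. It is known that $S_\beta\ge0$ \cite{Feydy}. We need three standard properties.
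\begin{enumerate}
\item[(S1)] $S_\beta$ is unchanged by a common translation of $\mu$ and $\nu$. Dilating both by $s$ and replacing $\beta$ by $s^2\beta$ multiplies it by $s^2$.
\item[(S2)] $S_\beta(\mu^{\otimes d},\nu^{\otimes d})=d\,S_\beta(\mu,\nu)$. Indeed, the cost is a sum over coordinates, and relative entropy with respect to a product is superadditive, with equality for products.
\item[(S3)] $|\OT_\beta(\mu,\nu)^{1/2}-\OT_\beta(\mu',\nu)^{1/2}|\le W_2(\mu,\mu')$; compare \cite{EN}. To see this, form a Markov chain $X'-X-Y$ in which $(X',X)$ is optimal for $W_2(\mu',\mu)$ and $(X,Y)$ is optimal for $\OT_\beta(\mu,\nu)$. Then use Minkowski's inequality and $I(X';Y)\le I(X;Y)$.
\end{enumerate}

\subsection{Related work}
The closest work is \cite{Xu}, which shows that the Sinkhorn divergence of a finite, embedded particle system belongs to $\cD$. We prove a converse. The Riemannian metric induced by $S_\beta$ was studied by Lavenant et al.\ \cite{Lavenant}, who also carried out explicit computations with two atoms and proved that $\sqrt{S_\beta}$ violates the triangle inequality. For a fixed family of measures, convergence of this metric to the Wasserstein metric as $\beta\to0$ is proved in \cite{MX} for finitely many particles and in \cite{Xu2} for a class of densities. Navas \cite{Navas} carries the expansion at the diagonal to third order, where symmetry forces the cubic tensor to vanish. These works start from the measures and derive properties of the divergence. We know of no earlier description of the divergences that can arise, even on a finite set and for a single $\beta$, although embeddings into entropic Wasserstein spaces have been explored numerically \cite{FMS}.

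Universality theorems exist for related objects. Nash's theorem \cite{Nash}, which we use, realizes every Riemannian metric in Euclidean space, and hence by a single moving particle. The resulting divergence is a squared Euclidean distance and does not depend on $\beta$. L\^e \cite{Le} realizes any metric and cubic tensor as the Fisher metric and Amari--Chentsov tensor of a statistical model. Both results prescribe finitely many derivatives along the diagonal, whereas \eqref{eq:main} prescribes a function on all of $\M\times\M$. Without regularization, Andoni, Naor and Neiman \cite{ANN} show that every finite metric is approximated by $W_2^2$ on $\cP_2(\R^3)$. There the triangle inequality for $W_2$ rules out general divergences, and on the line $W_2$ is even Hilbertian.

Several of our tools have precedents. Jensen divergences go back to Burbea and Rao \cite{BR}. Representations of kernels as $\inf_z(c(p,z)+c(q,z))$, with $z$ in an arbitrary set and no smoothness, appear in the theory of tropical kernels \cite{AG}. Bounds on weighted projections that are independent of the weights are classical \cite{Stewart}, and \cite{MX} also uses a projection argument to avoid the spectral gap of the optimal coupling. The proof that our tail condition is optimal is an entropy count in the style of \cite{KT}, combined with derivative bounds on Schr\"odinger potentials as in \cite{Genevay,MW}. The dimension bound uses a comparison between $S_\beta$ and $W_2^2$, one half of which is essentially due to Feng \cite[Theorem 6.4]{Feng}.

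\section{Approximation by Jensen divergences}\label{sec:jensen}

For smooth $\psi\colon\R\to\R$ and $u\colon\M\to\R$, define
\[
J_{\psi,u}(p,q):=\frac{\psi(u(p))+\psi(u(q))}2-\psi\Big(\frac{u(p)+u(q)}2\Big).
\]
This element of $\cE$ depends only on the restriction of $\psi''$ to a compact interval containing $u(\M)$, and the dependence is linear and continuous. We call it a \emph{Jensen divergence} when $\psi$ is convex. Let $\cC\subset\cE_+$ be the closed convex cone generated by the Jensen divergences.

\begin{proposition}\label{prop:jensen}
We have $\cC=\cE_+$.
\end{proposition}

A closed convex cone contains all absolutely convergent integrals of its elements against positive measures. The key step is that integrating a monotone family of Jensen divergences produces an infimal convolution.

\begin{lemma}\label{lem:infconv}
Let $c\colon\M\times\R\to\R$ be smooth, with $\inf\partial_z^2c>0$ and $\min_zc(p,z)=0$ for every $p$. Then $(p,q)\mapsto\min_z\big(c(p,z)+c(q,z)\big)$ belongs to $\cC$.
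\end{lemma}

We need two special cases. For smooth $u$ and smooth $\omega>0$, the choice $c(p,z)=\omega(p)(z-u(p))^2$ gives
\begin{equation}\label{eq:harm}
\frac{\omega(p)\omega(q)}{\omega(p)+\omega(q)}\,[u]^2\in\cC .
\end{equation}
The choice $c(p,z)=\frac12f(2z-2u(p))$ gives
\begin{equation}\label{eq:convex}
f([u])\in\cC\qquad\text{for every smooth, even, convex }f\text{ with }f(0)=0 .
\end{equation}
(First replace $f(t)$ by $f(t)+\eta t^2$, and then let $\eta\to0$.) The functions \eqref{eq:harm} yield bumps away from the diagonal. The functions \eqref{eq:convex} yield terms of order four and higher, of either sign, along the diagonal. Nash's theorem supplies the second-order term, and there is no third-order term, as observed in \cite{Xu}. The proofs of Lemma \ref{lem:infconv} and Proposition \ref{prop:jensen} are in Appendix \ref{app:A}.

\section{Application to Sinkhorn divergences}\label{sec:sink}

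Fix distinct $\beta_1,\dots,\beta_r>0$. For a family $\mu=(\mu_p)_{p\in\M}$, let $\bS[\mu]$ be the $r$-tuple of functions $(p,q)\mapsto S_{\beta_i}(\mu_p,\mu_q)$. For $E\in\cE$, we write $E\be_i\in\cE^r$ for the tuple with $E$ in position $i$ and zeros elsewhere.

\subsection{Two particles}

\begin{definition}
A \emph{pair} is a family $\nu_p=(1-\tau)\delta_0+\tau\delta_{x(p)}$, where $\tau\in(0,\frac14]$ is constant and the \emph{length} $x\colon\M\to(0,\infty)$ is smooth. We write $\cA=\cA(\M)$ for the set of finite linear combinations, with non-negative coefficients, of the tuples $\bS[\nu]$ of pairs.
\end{definition}

\begin{proposition}\label{prop:dense}
The set $\cA$ is dense in $\cE_+^r$.
\end{proposition}

This follows from Proposition \ref{prop:jensen} and the resonance described in the introduction.

\begin{lemma}\label{lem:res}
There is a smooth $\psi_0\colon\R\to\R$, with $\psi_0''$ a probability density, for which the following holds. Fix $i$ and a smooth $u\colon\M\to\R$. As $L\to\infty$, the pairs with
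\[
\tau=e^{-L},\qquad x(p)=\sqrt{\beta_iL/2}\;e^{u(p)/(2L)}
\]
satisfy $(\tau\beta_i)^{-1}\bS[\nu]\to J_{\psi_0,u}\be_i$ in $\cE^r$.
\end{lemma}

\begin{proof}
Write $x=x(p)$ and $y=x(q)$. The couplings of $\nu_p$ and $\nu_q$ are the matrices
\[
\begin{pmatrix}1-2\tau+\tau\rho&\tau(1-\rho)\\ \tau(1-\rho)&\tau\rho\end{pmatrix},\qquad\rho\in[0,1].
\]
The transport cost is $\tau(x^2+y^2)-2\tau\rho xy$. The derivative of the mutual information with respect to $\rho$ is $\tau(\Theta_\tau(\rho)+L)$, where
\[
\Theta_\tau(\rho):=\log\frac{\rho(1-2\tau+\tau\rho)}{(1-\rho)^2}.
\]
For $\tau\in[0,\frac14]$, this is an increasing diffeomorphism from $(0,1)$ onto $\R$. Let $\rho_\tau$ be its inverse and $\psi_\tau$ a primitive of $\rho_\tau$. Then $\psi_0''=\rho_0'$ is a probability density. The optimal coupling has $\rho=\rho_\tau(2xy/\beta-L)$. Differentiating the minimum with respect to the product $xy$ shows that
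\[
\OT_\beta(\nu_p,\nu_q)=\tau(x^2+y^2)-\tau\beta\,\psi_\tau(2xy/\beta-L)+C(\tau,\beta).
\]
Debiasing removes the first and last terms. With $\kappa:=\beta_i/\beta$, we obtain the exact formula
\[
S_\beta(\nu_p,\nu_q)=\tau\beta\,J_{\Psi_L,u}(p,q),\qquad\Psi_L(t):=\psi_\tau\big(L(\kappa e^{t/L}-1)\big).
\]

Since $\Theta_\tau-\Theta_0\to0$ uniformly and $\rho_0$ is Lipschitz, $\rho_\tau\to\rho_0$ uniformly on $\R$ as $\tau\to0$. Therefore, locally uniformly in $t$,
\[
\Psi_L'(t)=\kappa e^{t/L}\rho_\tau\big(L(\kappa e^{t/L}-1)\big)\longrightarrow
\begin{cases}0&\text{if }\kappa<1,\\ \rho_0(t)&\text{if }\kappa=1,\\ \kappa&\text{if }\kappa>1.\end{cases}
\]
Moreover $\rho_\tau'=V(\tau,\rho_\tau)$, where
\[
V(\tau,\rho):=\frac1{\Theta_\tau'(\rho)}=\frac{\rho(1-\rho)}{1+\rho+\tau\rho(1-\rho)/(1-2\tau+\tau\rho)}
\]
is smooth on $[0,\frac14]\times[0,1]$. Hence each derivative of $\rho_\tau$ is bounded on $\R$, uniformly in $\tau$. It follows that each derivative of $\Psi_L'$ is locally bounded, uniformly in $L$, so the convergence holds locally with all derivatives. Thus $\Psi_L''$ tends to $\psi_0''$ if $\beta=\beta_i$, and to $0$ otherwise.
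\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
Fix $i$. The set $\cC_i:=\{E\in\cE:E\be_i\in\overline\cA\}$ is a closed convex cone. By Lemma \ref{lem:res}, it contains $\delta J_{\psi_0,(u-b)/\delta}$ for all $u$, $b\in\R$ and $\delta>0$. This function equals $J_{\psi,u}$ with $\psi''(t)=\delta^{-1}\psi_0''((t-b)/\delta)$. Integrate against $w(b)\,db$, where $0\le w\in C_c^\infty(\R)$, and let $\delta\to0$. We find that $J_{\psi,u}\in\cC_i$ when $\psi''=w$. Every Jensen divergence has this form, so $\cC_i\supset\cE_+$ by Proposition \ref{prop:jensen}. Now sum over $i$.
\end{proof}

\subsection{Well-separated pairs}
To add the divergences of several pairs, we place the pairs far apart on the line. Let $\nu^1,\nu^2,\dots$ be pairs whose lengths grow polynomially, in the sense that for every $k$ there is $C_k$ with
\begin{equation}\label{eq:poly}
\|x_n\|_{C^k}\le C_kn^{C_k}\qquad\text{for all }n .
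\end{equation}
For $R\ge1$, set $z_1:=0$ and $z_n:=z_{n-1}+\|x_{n-1}\|_{C^0}+R+n$. Let $b_n\ge0$ satisfy $\sum_nb_n=1$ and $\sum_nb_nn^k<\infty$ for all $k$. Define
\[
\mu_p^{b,R}:=\sum_nb_n\,(\mathrm{id}+z_n)_\#\nu_p^n .
\]
Once particles of weight zero are discarded, this family satisfies Assumption \ref{as:part}. The pairs still interact, since the optimal coupling charges every two particles. The next estimate controls the interaction uniformly in the masses, which will be essential.

\begin{proposition}\label{prop:glue}
Under \eqref{eq:poly}, we have $\bS[\mu^{b,R}]\in\cE^r$, the series $\sum_nb_n\bS[\nu^n]$ converges absolutely in every $C^k$ norm, and
\[
\Big\|\bS[\mu^{b,R}]-\sum_nb_n\bS[\nu^n]\Big\|_{C^k}\le C_k'e^{-R}.
\]
The constants $C_k'$ do not depend on $b$ or $R$.
\end{proposition}

The proof is in Appendix \ref{app:B}. We can already treat finite systems.

\begin{proposition}\label{prop:finite}
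Let $\bD=(D_1,\dots,D_r)\in\cD^r$, $k\ge2$ and $\eta>0$. For every sufficiently small $\lambda>0$, some finite particle system $\mu$ on $\R$ satisfies $\|\lambda^{-1}\bS[\mu]-\bD\|_{C^k}<\eta$. For every sufficiently large $d$, the same holds in $\R^d$ with $\lambda=1$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:dense}, some $\sum_{n=2}^{n_0}\gamma_n\bS[\nu^n]$ with $\gamma_n\ge0$ is within $\eta/2$ of $\bD$. Let $\nu^1$ be a pair of constant length, so that $\bS[\nu^1]=0$, and let $\nu^n=\nu^1$ and $\gamma_n=0$ for $n>n_0$. Put $b_n=\lambda\gamma_n$ for $n\ge2$, and give the remaining mass to $\nu^1$. Apply Proposition \ref{prop:glue} with $R$ large. For the last claim, take $\lambda=1/d$ and use (S2).
\end{proof}

\begin{remark}
For small $\eta$, these systems satisfy all the conditions imposed on particle systems in \cite{Xu}. Indeed, $\bS[\mu]\in\cD^r$ because $\cD$ is open, so $p\mapsto\mu_p$ is injective. Also $c\,\dist(p,q)^2\le S_{\beta_1}(\mu_p,\mu_q)\le C\sum_j|\iota_j(p)-\iota_j(q)|^2$, since $S_{\beta_1}$ is smooth in the positions. Hence $(\iota_j)_j$ is an embedding.
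\end{remark}

\subsection{Exact realization}
Repeated use of Proposition \ref{prop:dense} writes $\bD$ as a series of pairs, but gives no control on their total mass. We also have to correct errors of both signs with non-negative masses. To deal with both problems, we work in Fourier series and use a fixed supply of pairs. For each Fourier mode and each sign, some of these pairs create that mode, at the price of a smaller error.

\subsubsection{Reduction to a torus}
Embed $\M$ in a coordinate ball of a torus $\T^\ell=(\R/2\pi\Z)^\ell$.

\begin{lemma}\label{lem:ext}
Every $D\in\cD(\M)$ extends to an element of $\cD(\T^\ell)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the nearest point projection from a tubular neighborhood onto $\M$. Let $0\le\chi\le1$ be smooth, supported in that neighborhood and equal to $1$ near $\M$. The map $v(x):=(\chi(x)(x-\Pi x),1-\chi(x))$ has zero set $\M$, and $\ker dv_x=T_x\M$ for $x\in\M$. Let $F$ be an embedding of $\T^\ell$ in a Euclidean space, and put $V:=(v,v\otimes F)$. Then $V(x)=V(y)$ only if $x=y$ or $x,y\in\M$. Likewise, $dV_x$ annihilates a non-zero vector only if $x\in\M$ and the vector is tangent to $\M$. Hence
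$\chi(x)\chi(y)D(\Pi x,\Pi y)+|V(x)-V(y)|^2$
is the required extension.
\end{proof}

A particle system parametrized by $\T^\ell$ restricts to one parametrized by $\M$. It therefore suffices to prove Theorem \ref{thm:main} for $\M=\T^\ell$.

\subsubsection{Pairs for each Fourier mode}
Let $\varphi,\varphi'$ range over the functions $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$, where we choose one $\xi$ from each set $\{\pm\xi\}\subset\Z^\ell\setminus\{0\}$. Write $|\varphi|:=\|\xi\|_{\ell^1}$. Expanding $E\in\cE^r$ in a double Fourier series and using $E=E^\circ$ gives
\[
E=\sum_{i,\varphi,\varphi'}E^i_{\varphi\varphi'}[\varphi][\varphi']\be_i ,
\]
where $E^i_{\varphi\varphi'}=E^i_{\varphi'\varphi}$ is $-\frac12$ times the coefficient of $\varphi\otimes\varphi'$ in the $i$th component of $E$. The topology of $\cE^r$ is defined by the increasing norms
\[
\|E\|_s:=\sum_{i,\varphi,\varphi'}|E^i_{\varphi\varphi'}|\max(|\varphi|,|\varphi'|)^s,\qquad s=1,2,\dots
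\]
For an index $\alpha=(i,\sigma,\varphi,\varphi')$ with $\sigma=\pm1$, set
\[
A_\alpha:=\sigma[\varphi][\varphi']\be_i,\qquad|\alpha|:=\max(|\varphi|,|\varphi'|),\qquad c_\alpha(E):=\max(\sigma E^i_{\varphi\varphi'},0).
\]
Then $\|A_\alpha\|_s=|\alpha|^s$, and
\begin{equation}\label{eq:atoms}
E=\sum_\alpha c_\alpha(E)A_\alpha,\qquad\|E\|_s=\sum_\alpha c_\alpha(E)|\alpha|^s .
\end{equation}

\begin{lemma}\label{lem:dict}
Let $\bD\in\cD(\T^\ell)^r$. There are $\Gamma_\alpha\in\cA(\T^\ell)$ and $\theta_\alpha\ge0$, with $\theta_\alpha=0$ for $|\alpha|\ge2$, such that the following hold.
\begin{enumerate}
\item[(i)] The inequality $\|\Gamma_\alpha-\theta_\alpha\bD-A_\alpha\|_s\le\frac14|\alpha|^s$ holds for all $\alpha$ if $s=9$. For each $s>9$, it holds for all but finitely many $\alpha$.
\item[(ii)] Each $\Gamma_\alpha$ is a combination of at most $C|\alpha|$ pairs, with coefficients summing to at most $C|\alpha|$. For every $k$, the lengths of these pairs have $C^k$ norm at most $C_k|\alpha|^{k+1}$.
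\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many $\alpha$ with $|\alpha|=1$. For these, choose $\theta_\alpha$ so large that $\theta_\alpha\bD+A_\alpha\in\cE_+^r$, and apply Proposition \ref{prop:dense}.

For $|\alpha|\ge2$, we pull back finitely many models from $\T^4$. Let $y_1,\dots,y_4$ be its coordinates, and put
\[
k_l:=\big([\cos y_l]^2+[\sin y_l]^2\big)^{1/2},\qquad Z:=k_1^2+k_2^2+k_3^2+k_4^2 .
\]
Note that $\|Z\be_i\|_s=8$ for all $s$. The $8r$ models are
\[
W=\big(\sigma[\phi(y_1+y_2)]\,[\phi'(y_3+y_4)]+Z\big)\be_i,\qquad\phi,\phi'\in\{\cos,\sin\},\quad\sigma=\pm1,\quad1\le i\le r .
\]
They lie in $\cE_+(\T^4)^r$, because the first term has absolute value at most $(k_1+k_2)(k_3+k_4)\le Z$. By Proposition \ref{prop:dense}, for each model and each integer $j\ge9$ there is $W^{(j)}\in\cA(\T^4)$ with $\|W^{(j)}-W\|_j\le1$. Choose $B_j\ge1$ that bounds, for all $8r$ models, the number of pairs in $W^{(j)}$, the sum of their coefficients and the $C^j$ norms of their lengths. Let $j(h)$ be the largest integer $j\in[9,9+h]$ with $B_j\le B_9h$. Then $j(h)\to\infty$ as $h\to\infty$.

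Now let $\alpha=(i,\sigma,\phi(\xi\cdot x),\phi'(\xi'\cdot x))$ have $h:=|\alpha|\ge2$. Write $\xi=\xi_1+\xi_2$ and $\xi'=\xi_3+\xi_4$, with integer vectors satisfying $\|\xi_l\|_{\ell^1}\le\lceil h/2\rceil\le2h/3$. Define $T\colon\T^\ell\to\T^4$ by $T(x)=(\xi_l\cdot x)_{l=1}^4$, and let $T^*$ denote composition with $T$ in both variables. It turns the frequency $\zeta\in\Z^4$ into $\sum_l\zeta_l\xi_l$, so
\[
\|T^*E\|_s\le(2h/3)^s\|E\|_s .
\]
The model $W$ with the same $i,\sigma,\phi,\phi'$ satisfies $T^*W=A_\alpha+T^*(Z\be_i)$. Put $\Gamma_\alpha:=T^*W^{(j(h))}$. This lies in $\cA(\T^\ell)$, as one sees by composing the lengths with $T$. For $9\le s\le j(h)$,
\[
\|\Gamma_\alpha-A_\alpha\|_s\le(1+8)(2h/3)^s\le\tfrac14h^s,
\]
since $9\,(2/3)^9<\frac14$. This proves (i). Part (ii) follows from $B_{j(h)}\le B_9h$ and the chain rule, because for each $k$ only finitely many $\alpha$ have $j(|\alpha|)<k$.
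\end{proof}

\subsubsection{The fixed point argument}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\M=\T^\ell$ and $\bD=(D_1,\dots,D_r)$. Take $\Gamma_\alpha$ and $\theta_\alpha$ from Lemma \ref{lem:dict}. Put $\varrho:=1/(1+\max_\alpha\theta_\alpha)$, and choose $\Gamma_0\in\cA$ with $\|\Gamma_0-\bD\|_9\le\varrho/4$.

\textbf{1. A combination of pairs close to $\bD+E$.}
Let $E\in\cE^r$ satisfy $\|E\|_9\le\varrho$. By \eqref{eq:atoms}, the number $c_0(E):=1-\sum_\alpha c_\alpha(E)\theta_\alpha$ lies in $[0,1]$. Define
\[
\Sigma(E):=c_0(E)\Gamma_0+\sum_\alpha c_\alpha(E)\Gamma_\alpha .
\]
Then
\[
\Sigma(E)-\bD-E=c_0(E)(\Gamma_0-\bD)+\sum_\alpha c_\alpha(E)(\Gamma_\alpha-\theta_\alpha\bD-A_\alpha).
\]
By Lemma \ref{lem:dict}(i), these series converge in $\cE^r$, and
\begin{equation}\label{eq:contract}
\|\Sigma(E)-\bD-E\|_9\le\varrho/2,\qquad\|\Sigma(E)-\bD-E\|_s\le\tfrac14\|E\|_s+C_s\quad(s>9).
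\end{equation}
The constant $C_s$ accounts for $\Gamma_0$ and for the finitely many exceptional $\alpha$. It does not depend on $E$, since $c_\alpha(E)\le1$.

\textbf{2. The corresponding particle system.}
Make a list $\nu^1,\nu^2,\dots$ as follows. Start with a pair of constant length, continue with the pairs of $\Gamma_0$, and then list the pairs of the $\Gamma_\alpha$ in order of non-decreasing $|\alpha|$. The list does not depend on $E$. There are $O(h^{2\ell})$ indices with $|\alpha|\le h$, every positive integer is a value of $|\alpha|$, and $\Gamma_\alpha\ne0$ for $|\alpha|\ge2$. So the position $n$ of a pair from $\Gamma_\alpha$ satisfies $|\alpha|\le n\le C|\alpha|^{2\ell+1}$. By Lemma \ref{lem:dict}(ii), the list satisfies \eqref{eq:poly}, and
\begin{equation}\label{eq:gamma}
\Sigma(E)=\sum_{n\ge2}\gamma_n(E)\bS[\nu^n],\qquad\sum_{n\ge2}\gamma_n(E)n^k\le C_k\big(1+\|E\|_{1+k(2\ell+1)}\big)\quad(k\ge0),
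\end{equation}
where each $\gamma_n$ is non-negative and continuous in $E$. The case $k=0$ gives $\lambda_0>0$ such that $\sum_n\gamma_n(E)\le1/\lambda_0$ whenever $\|E\|_9\le\varrho$.

Fix $\lambda\in(0,\lambda_0]$. Put $b_n(E):=\lambda\gamma_n(E)$ for $n\ge2$ and $b_1(E):=1-\sum_{n\ge2}b_n(E)$. Since $\bS[\nu^1]=0$, Proposition \ref{prop:glue} gives
\begin{equation}\label{eq:inter}
\big\|\bS[\mu^{b(E),R}]-\lambda\Sigma(E)\big\|_s\le C_s'e^{-R}
\end{equation}
for every $s$, with $C_s'$ independent of $E$ and $R$. Fix $R\ge1$ with $C_9'e^{-R}\le\lambda\varrho/2$.

\textbf{3. Removing the error.}
Define
\[
\mathcal F(E):=E+\bD-\lambda^{-1}\bS[\mu^{b(E),R}].
\]
By \eqref{eq:contract} and \eqref{eq:inter}, $\|\mathcal F(E)\|_9\le\varrho$, and there are constants $K_s$ with $\|\mathcal F(E)\|_s\le\frac14\|E\|_s+K_s$ for $s>9$. Hence $\mathcal F$ maps
\[
\mathcal K:=\{E\in\cE^r:\|E\|_9\le\varrho\text{ and }\|E\|_s\le2K_s\text{ for all }s>9\}
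\]
into itself. This set is non-empty and convex, and it is compact by the Arzel\`a--Ascoli theorem.

To check continuity, let $E_j\to E$ in $\mathcal K$. Then $b_n(E_j)\to b_n(E)$ for each $n$. By \eqref{eq:gamma}, the third moments of $\mu_p^{b(E_j),R}$ are bounded, so $\mu_p^{b(E_j),R}\to\mu_p^{b(E),R}$ in $W_2$ for each $p$. By (S3), $\mathcal F(E_j)\to\mathcal F(E)$ pointwise. Since $\mathcal K$ is compact, the convergence holds in $\cE^r$.

By the Schauder--Tychonoff theorem, a continuous self-map of a non-empty compact convex subset of a locally convex space has a fixed point. At a fixed point of $\mathcal F$ we have $\bS[\mu^{b(E),R}]=\lambda\bD$, which is \eqref{eq:main}.

Finally, if $d\ge1/\lambda_0$, take $\lambda=1/d$ and replace $\mu_p$ by $\mu_p^{\otimes d}$. This preserves Assumption \ref{as:part}, and (S2) gives \eqref{eq:main} with $\lambda=1$.
\end{proof}

\subsection{Sharpness}
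In the following statement, the families $(\mu_p)$ are arbitrary. They need not be atomic, or even continuous in $p$. Recall that $\cD$ is an open subset of a Fr\'echet space, so a meagre subset of $\cD$ has dense complement.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] Let $w\colon[0,\infty)\to[0,\infty)$ be non-decreasing, with $w(t)/t^k\to\infty$ as $t\to\infty$ for every $k$. Consider the set of $D\in\cD$ for which there exist $d\ge1$, $\beta,\lambda>0$ and probability measures $\mu_p$ on $\R^d$ such that
\[
S_\beta(\mu_p,\mu_q)=\lambda D(p,q)\ \text{ for all }p,q,\qquad\sup_p\int w(|x|)\,d\mu_p(x)<\infty .
\]
This set is meagre in $\cD$.
\item[(ii)] For $D\in\cD$, let $d(\beta)$ be the least $d$ such that $D(p,q)=S_\beta(\mu_p,\mu_q)$ for some family in $\cP_2(\R^d)$. Let
\[
\vartheta:=\max_{p,q,o\in\M}\Big(\sqrt{D(p,q)}-\sqrt{D(p,o)}-\sqrt{D(o,q)}\Big).
\]
There is a constant $C_D$ such that $\vartheta^2/(16\beta)\le d(\beta)\le\lceil C_D/\beta\rceil$ for all $\beta>0$.
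\end{enumerate}
\end{theorem}

In both models of \cite{Xu}, the measures are supported in a common compact set. By (i), the error in Proposition \ref{prop:finite} cannot in general be removed within either model. The idea is that $n$ measures with light tails carry too little information to specify $\binom n2$ values of $D$ to polynomial accuracy. Both parts are proved in Appendix \ref{app:B}.

\section{Examples}\label{sec:ex}

\subsection{Prescribed metrics and fourth-order terms}
Let $g_1,\dots,g_r$ be Riemannian metrics on $\M$, and let $Q_1,\dots,Q_r$ be smooth fields of quartic forms on $T\M$. Let $\chi$ be a symmetric cutoff function that equals $1$ near the diagonal and is supported close enough to it. With $\exp$ the exponential map of $g_i$, the function
\[
D_i(p,q):=\chi(p,q)\Big(d_{g_i}(p,q)^2+\tfrac12Q_i(\exp_p^{-1}q)+\tfrac12Q_i(\exp_q^{-1}p)\Big)+1-\chi(p,q)
\]
belongs to $\cD$. Theorem \ref{thm:main} gives one particle system, in some $\R^d$, with
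\[
S_{\beta_i}(\mu_p,\mu_{\exp_pv})=g_i(v,v)+Q_i(v)+O(|v|^5),\qquad i=1,\dots,r .
\]
Its graph Laplacians at $\beta_i$ have the limit \eqref{eq:xu} with $g=g_i$. The fourth-order error in \cite[Proposition 3.1]{Xu} can thus have any size and sign, whatever the metric. If $Q_i=0$, then $S_{\beta_i}$ coincides with $d_{g_i}^2$ near the diagonal.

\subsection{Two flat tori}
Let $\M=\T^2$, $\beta_1=1$ and $\beta_2=1.001$. With $k_l^2=[\cos y_l]^2+[\sin y_l]^2$, take $D_1=9k_1^2+k_2^2$ and $D_2=k_1^2+9k_2^2$. Sample uniformly from the particle system on $\R$ given by Theorem \ref{thm:main}. At bandwidth $\lambda\eps$, the two Sinkhorn weight matrices are exactly the Euclidean weight matrices, at bandwidth $\eps$, of two flat tori in $\R^4$. The first non-constant eigenfunctions of the limiting operator are $\cos y_1,\sin y_1$ at $\beta_1$, and $\cos y_2,\sin y_2$ at $\beta_2$. The limiting planar eigenmaps of the same data are therefore independent random variables.

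\subsection{Arbitrary dissimilarity matrices}
Let $(M_{jl})$ be a symmetric $n\times n$ matrix with zero diagonal and positive off-diagonal entries. Choose distinct points $p_1,\dots,p_n$ on a circle, bumps $\chi_j\ge0$ with disjoint supports and $\chi_j(p_j)=1$, and a small $D_0\in\cD$. Then
\[
D:=D_0+\sum_{j\ne l}\big(M_{jl}-D_0(p_j,p_l)\big)\chi_j\otimes\chi_l
\]
belongs to $\cD$ and satisfies $D(p_j,p_l)=M_{jl}$. Hence, for any $\beta>0$, a positive multiple of $(M_{jl})$ is the matrix of Sinkhorn divergences of $n$ measures on the line. Any closed, scale-invariant condition satisfied by all such Sinkhorn matrices therefore holds for all non-negative symmetric matrices with zero diagonal. The failure of the triangle inequality \cite{Lavenant} is one instance.

\section{Conclusion and future work}\label{sec:concl}
We have shown that the smoothness, symmetry and non-degeneracy used in \cite{Xu} are enough to make a function the Sinkhorn divergence of a particle system. Such functions can even be prescribed independently at finitely many regularization parameters. Any further structure, including any stability in $\beta$, must come from quantitative assumptions on the measures.

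Our systems have very unequal weights, and the proof gives no useful lower bound on $\lambda_0$. It would be interesting to know how many particles of equal weight are needed to approximate a given divergence. We also do not know which continuous families $(D_\beta)$ can be approximated uniformly over an interval of $\beta$. Finally, Theorem \ref{thm:sharp} leaves open whether every real-analytic divergence can be realized with compact support.

\appendix

\section{Proofs for Section \ref{sec:jensen}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:infconv}]
For $b\in\R$, set
\[
\Phi_b(p,q):=\min_z\Big(\frac{c(p,z)+c(q,z)}2-bz\Big).
\]
By the implicit function theorem, this is smooth in $(b,p,q)$. Since $\Phi_0$ vanishes on the diagonal, we must show that $\Phi_0^\circ\in\cC$.

Let $u_z:=\partial_zc(\cdot,z)$, which is increasing in $z$. Choose $Z$ with $u_{-Z}<-1$ and $u_Z>1$ on $\M$. For $|b|\le1$, the fundamental theorem of calculus gives
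\[
\int_{-Z}^Z\Big(\frac{u_z(p)+u_z(q)}2-b\Big)_+dz=\frac{c(p,Z)+c(q,Z)}2-bZ-\Phi_b(p,q).
\]
Let $w$ be a smooth probability density supported in $[-1,1]$, and let $\psi(t):=\int(t-b)_+w(b)\,db$, which is smooth and convex. Apply $G\mapsto-G^\circ$ to the last identity and integrate against $w$. This gives
\[
\int_{-Z}^ZJ_{\psi,u_z}\,dz=\int\Phi_b^\circ\,w(b)\,db .
\]
The left side belongs to $\cC$. As the support of $w$ shrinks to $0$, the right side converges to $\Phi_0^\circ$ in $\cE$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:jensen}]
Fix $k\ge4$, and let $\cC^{(k)}$ be the closure of $\cC$ in $C^k(\M\times\M)$. Since $k$ is arbitrary and $\cC$ is closed in $\cE$, it suffices to show that $\cE_+\subset\cC^{(k)}$.

\textbf{1. Functions that vanish near the diagonal.}
Let $U,V\subset\M$ be coordinate balls with disjoint closures. Let $u$ be smooth, with $u=0$ on $U$ and $u=1$ on $V$. Fix an even integer $K>k$, and let
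\[
H(s,t,\eta):=\frac{(s^K+\eta^K)(t^K+\eta^K)}{s^K+t^K+2\eta^K},\qquad H(0,0,0):=0 .
\]
This function is homogeneous of degree $K$ and smooth away from the origin, so it is $C^k$ on $\R^3$. For $b\in C_c^\infty(U\cup V)$, apply \eqref{eq:harm} with $\omega=b^K+\eta^K$ and let $\eta\to0$. We obtain
\[
H(b(p),b(q),0)\,[u]^2\in\cC^{(k)} .
\]
This function vanishes outside $(U\times V)\cup(V\times U)$, and it equals $H(b(p),b(q),0)$ on $U\times V$.

Fix a non-zero $b_0\in C_c^\infty(\R^m)$, and put $\Xi(x,y):=H(b_0(x),b_0(y),0)$. Then $\Xi\in C_c^k(\R^{2m})$ is non-negative and not identically zero. In coordinates, take $b=b_0((\cdot-a)/\delta)$ on $U$ and $b=b_0((\cdot-a')/\delta)$ on $V$. The function above becomes $\Xi((p-a)/\delta,(q-a')/\delta)$ on $U\times V$. Given $0\le\phi\in C_c^\infty(U\times V)$, integrate against $\delta^{-2m}\phi(a,a')\,da\,da'$ and let $\delta\to0$. This is a mollification of $\phi$, so $\phi(p,q)+\phi(q,p)\in\cC^{(k)}$. By a partition of unity, $\cC^{(k)}$ contains every $E\in\cE_+$ that vanishes near the diagonal.

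\textbf{2. Expansion along the diagonal.}
Suppose that $E\in\cE$ and $E=O(\dist^j)$, with $j\ge2$. In a chart,
\[
E(x,y)=Q_x(x-y)+O(|x-y|^{j+1}),
\]
where $Q$ is a globally defined smooth symmetric covariant $j$-tensor. Exchanging $x$ and $y$ gives $Q=(-1)^jQ$. So if $j$ is odd, then $E=O(\dist^{j+1})$. For $j=3$, this is the observation of \cite{Xu}.

Let $j$ be even. By a partition of unity, $Q$ is a finite sum of symmetric products $\phi\,du_1\cdots du_j$, with $\phi,u_1,\dots,u_j\in C^\infty(\M)$. The identity
\[
2\phi\,du\,dv=d(\phi u)\,dv+d(\phi v)\,du-d\phi\,d(uv)
\]
removes the coefficients, so $Q$ is a finite sum of products $du_1\cdots du_j$. Subtracting the corresponding products $[u_1]\cdots[u_j]$ from $E$ leaves an element of $\cE$ that is $O(\dist^{j+1})$.

By induction, if $E=O(\dist^4)$, there are a smooth map $F\colon\M\to\R^n$ and an even polynomial $P$ on $\R^n$, with no terms of degree less than four, such that
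\begin{equation}\label{eq:jet}
E-P([F])=O(\dist^{k+1}).
\end{equation}
By adding coordinates, we may assume that $F$ is an embedding.

\textbf{3. Functions that vanish to fourth order.}
Let $E\in\cE_+$ with $E=O(\dist^4)$, and take $F,P$ as in \eqref{eq:jet}. Let $\chi\in C_c^\infty(\R^n)$ be even, with $0\le\chi\le1$ and $\chi=1$ near $0$. The function $P_\delta(z):=P(z)\chi(z/\delta)$ is even and vanishes at $0$. By Fourier inversion,
\[
P_\delta(z)=\int\big(\cos(\xi\cdot z)-1\big)\phi_\delta(\xi)\,d\xi
\]
for a real Schwartz function $\phi_\delta$. Scaling each homogeneous part of $P$ shows that
\[
\eta_\delta:=\tfrac12\int|\xi|^2|\phi_\delta(\xi)|\,d\xi=O(\delta^2).
\]
We have
\[
\eta_\delta|z|^2+P_\delta(z)=\int\Big(\tfrac12|\xi|^2|z|^2-\mathrm{sgn}(\phi_\delta(\xi))\big(1-\cos(\xi\cdot z)\big)\Big)|\phi_\delta(\xi)|\,d\xi .
\]
Both functions $\frac12t^2\pm(1-\cos t)$ are convex, and $|\xi|^2|z|^2-(\xi\cdot z)^2$ is a sum of squares of linear forms in $z$. By \eqref{eq:convex}, the integrand evaluated at $z=[F]$ lies in $\cC$, and hence so does the integral. Together with Step 1, this gives
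\[
E_\delta:=\eta_\delta|[F]|^2+P_\delta([F])+\big(1-\chi([F]/\delta)\big)E\in\cC^{(k)} .
\]
Now
\[
E_\delta-E=\eta_\delta|[F]|^2-\chi([F]/\delta)\big(E-P([F])\big).
\]
The cutoff is supported where $\dist\le C\delta$, and its derivatives of order $j$ are $O(\delta^{-j})$. On that set, the derivatives of order $j\le k$ of $E-P([F])$ are $O(\delta^{k+1-j})$ by \eqref{eq:jet}. Therefore $\|E_\delta-E\|_{C^k}=O(\delta)$, and $E\in\cC^{(k)}$.

\textbf{4. The general case.}
Since $\cD$ is dense in $\cE_+$, it suffices to treat $D\in\cD$. By Nash's theorem \cite{Nash}, there is a smooth isometric embedding $\iota$ of $(\M,g)$ in a Euclidean space. Put $D_0:=|[\iota]|^2\in\cD$. Then $D-D_0=O(\dist^3)$, and so $D-D_0=O(\dist^4)$ by Step 2. It follows that $1/D-1/D_0$ is bounded off the diagonal.

Let $H_\delta:=\delta(1-e^{-D_0/\delta})$. This is $\delta$ times a Gaussian average, over $\xi$, of the functions
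\[
1-\cos(\xi\cdot[\iota])=\tfrac12[\cos(\xi\cdot\iota)]^2+\tfrac12[\sin(\xi\cdot\iota)]^2,
\]
so $H_\delta\in\cC$. The inequality $(1-e^{-s})^{-1}\ge s^{-1}+\frac12$ for $s>0$ gives $1/H_\delta\ge1/D_0+1/(2\delta)$. Hence $H_\delta\le D$ for small $\delta$. For such a $\delta$, the function $D-H_\delta$ is non-negative and $O(\dist^4)$. By Step 3, $D=H_\delta+(D-H_\delta)\in\cC^{(k)}$.
\end{proof}

\section{Proofs for Section \ref{sec:sink}}\label{app:B}

\subsection{Interaction between separated pairs (Proposition \ref{prop:glue})}
Fix $\beta>0$. Consider a finite set $A$ of particles on $\R$, with positions $\iota_j(p)$ and weights $a_j>0$ of total mass $a\le1$. Put $c_{jl}:=(\iota_j(p)-\iota_l(q))^2$ and
\[
G_A(p,q):=\min_\pi\sum_{j,l\in A}\pi_{jl}\big(c_{jl}+\beta\log\pi_{jl}\big),
\]
where $\pi\ge0$ has row and column sums $(a_j)$. We set $G_\emptyset:=0$. Up to an additive constant, $G_A$ is $a$ times $\OT_\beta$ of the normalized measures. Hence $G_A^\circ$ is $a$ times their Sinkhorn divergence.

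The minimizer has the form $\pi_{jl}=e^{(f_j+g_l-c_{jl})/\beta}$. It is smooth in $(p,q)$ by the implicit function theorem. From $s\log(s/t)\ge s-t$ we get, for arbitrary vectors $f$ and $g$,
\begin{equation}\label{eq:dual}
G_A\ge\sum_ja_j(f_j+g_j+\beta)-\beta\sum_{j,l}e^{(f_j+g_l-c_{jl})/\beta},
\end{equation}
with equality for the potentials of the minimizer. Neither of the next two bounds depends on the weights.

\begin{lemma}\label{lem:deriv}
Suppose that $|A|=n$ and $\|\iota_j\|_{C^k}\le\Lambda$ for all $j$, with $\Lambda\ge1$. Then $\|G_A\|_{C^k}\le C(n\Lambda)^C$, where $C$ depends only on $k$, $\beta$ and $\M$.
\end{lemma}

\begin{proof}
Let $\pi$ be the minimizer. Let $\mathcal V$ be the space of matrices $(v_j-w_l)_{j,l}$, and let $Q$ be the orthogonal projection onto $\mathcal V$ in $\ell^2(\pi)$. We claim that $\|Q\|_{\ell^\infty\to\ell^\infty}\le n^2$.

Let $e$ be the indicator of one entry $(j_0,l_0)$, and write $Qe=(v_j-w_l)$. From $0\le\langle Qe,e\rangle\le\langle e,e\rangle$ we get $0\le v_{j_0}-w_{l_0}\le1$. Replace every $v_j$ and $w_l$ by the nearest point of the interval $[w_{l_0},v_{j_0}]$. This leaves the entry $(j_0,l_0)$ unchanged and increases no other entry in absolute value. So it does not increase the distance to $e$. By uniqueness of the projection, the new matrix is again $Qe$. Thus $\|Qe\|_{\ell^\infty}\le1$, and the claim follows by summing over the $n^2$ entries.

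Work in a finite atlas of $\M\times\M$, and let $\gamma\neq0$ be a multi-index. Entry by entry,
\[
\partial^\gamma\pi/\pi=\partial^\gamma\log\pi+B_\gamma,
\]
where $B_\gamma$ is a universal polynomial in the ratios $\partial^{\gamma'}\pi/\pi$ with $0<|\gamma'|<|\gamma|$. The row and column sums of $\partial^\gamma\pi$ vanish, so $\partial^\gamma\pi/\pi$ is orthogonal to $\mathcal V$. On the other hand, $\log\pi+c/\beta$ lies in the fixed space $\mathcal V$, and so do its derivatives. Therefore
\[
\partial^\gamma\pi/\pi=(I-Q)\big(B_\gamma-\partial^\gamma c/\beta\big).
\]
By induction, $|\partial^\gamma\pi_{jl}|\le C(n\Lambda)^C\pi_{jl}$ for $|\gamma|\le k$. The first derivatives of $G_A$ are $\partial G_A=\sum_{j,l}\pi_{jl}\partial c_{jl}$, and $|G_A|\le4\Lambda^2+\beta n^2$. The lemma follows from the Leibniz rule.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $A$ and $B$ be finite sets of particles with combined mass at most $1$. Suppose that $\iota_l(q)-\iota_j(p)\ge R>0$ for all $j\in A$, $l\in B$ and $p,q\in\M$. Then
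\[
0\le G_A+G_B-G_{A\cup B}\le2\beta|A||B|e^{-R^2/\beta}.
\]
\end{lemma}

\begin{proof}
We may assume that both sets are non-empty. A block diagonal coupling gives the first inequality. For the second, define $f$ and $g$ on $A\cup B$ by using the optimal potentials of each block. Within a block, $f_j+g_l\le c_{jl}$ because $\pi_{jl}\le1$. Let
\[
M_1:=\max_{j\in A,\,l\in B}(f_j+g_l-c_{jl}),\qquad M_2:=\max_{j'\in B,\,l'\in A}(f_{j'}+g_{l'}-c_{j'l'}).
\]
At the maximizing indices,
\[
M_1+M_2\le c_{jl'}+c_{j'l}-c_{jl}-c_{j'l'}=-2\big(\iota_{j'}(p)-\iota_j(p)\big)\big(\iota_l(q)-\iota_{l'}(q)\big)\le-2R^2 .
\]
Replacing $(f,g)$ by $(f+s,g-s)$ on $B$ preserves optimality for that block, and changes $(M_1,M_2)$ into $(M_1-s,M_2+s)$. We may therefore assume that $M_1,M_2\le-R^2$. Now apply \eqref{eq:dual} to $A\cup B$. The terms within the blocks sum to $G_A+G_B$, and each of the $2|A||B|$ remaining exponentials is at most $e^{-R^2/\beta}$.
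\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:glue}]
Fix $\beta=\beta_i$. Let $B_n$ consist of the particles of $\mu^{b,R}$ that come from $\nu^n$, so that $B_n$ is empty if $b_n=0$. Let $A_n:=B_1\cup\dots\cup B_n$, and put
\[
I_n:=G_{A_n}-G_{A_{n-1}}-G_{B_n}\qquad(n\ge2).
\]
The gap between $A_{n-1}$ and $B_n$ is at least $R+n$. By Lemma \ref{lem:gap}, $\|I_n\|_{C^0}\le8\beta ne^{-(R+n)^2/\beta}$. By Lemma \ref{lem:deriv} and \eqref{eq:poly}, $\|I_n\|_{C^{2k}}\le C(R+n)^C$. The Landau--Kolmogorov interpolation inequality on $\M\times\M$ then gives
\[
\|I_n\|_{C^k}\le C\|I_n\|_{C^0}^{1/2}\|I_n\|_{C^{2k}}^{1/2}\le Ce^{-R-n},
\]
with $C$ independent of $n$, $R$ and $b$. By (S1),
\[
G_{A_n}^\circ(p,q)=\sum_{j=1}^nb_jS_\beta(\nu^j_p,\nu^j_q)+\sum_{j=2}^nI_j^\circ(p,q).
\]
The $C^k$ norm of $\bS[\nu^j]$ grows at most polynomially in $j$, by Lemma \ref{lem:deriv}. So both sums converge absolutely in every $C^k$ norm, and the second has norm at most $Ce^{-R}$. The normalized restrictions of $\mu_p^{b,R}$ to $A_n$ converge to $\mu_p^{b,R}$ in $W_2$. By (S3), the left side tends to $S_\beta(\mu_p^{b,R},\mu_q^{b,R})$.
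\end{proof}

\subsection{Tails and dimension (Theorem \ref{thm:sharp})}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Fix integers $d,A\ge1$. Let $\cP$ be the set of probability measures on $\R^d$ with $\int w(|x|)\,d\mu\le A$. Let $\mathcal R$ be the set of $D\in\cD$ that are realized by a family in $\cP$ with some $\beta,\lambda\in[1/A,A]$. It suffices to show that $\mathcal R$ is nowhere dense. Below, constants may depend on $d$, $A$, $w$ and an integer $s\ge2$.

\textbf{1. A partition of $\cP$.}
Let $\epsilon\in(0,\frac12)$. We claim that $\cP$ can be divided into at most $\exp(C\epsilon^{-3d/s}\log(1/\epsilon))$ classes such that
\begin{equation}\label{eq:class}
|\OT_\beta(\mu,\nu)-\OT_\beta(\mu',\nu)|\le C\epsilon
\end{equation}
whenever $\mu,\mu'$ are in the same class, $\nu\in\cP$ and $\beta\in[1/A,A]$.

Put $R:=\epsilon^{-1/s}$ and $X:=[-R,R]^d$. Let $\bar\mu$ be obtained from $\mu$ by moving the mass outside $X$ to the origin. Moments of order $2s+2$ are bounded on $\cP$, so $W_2(\mu,\bar\mu)\le C\epsilon$. Also, $\OT_\beta$ is bounded on $\cP\times\cP$. By (S3), it suffices to obtain \eqref{eq:class} for $\bar\mu,\bar\mu',\bar\nu$.

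The semi-dual formula for entropic transport (see \cite{Feydy,Genevay}) reads
\[
\OT_\beta(\bar\mu,\bar\nu)=\sup_{g\in C(X)}\int f_g\,d\bar\mu+\int g\,d\bar\nu,\qquad f_g(x):=-\beta\log\int e^{(g(y)-|x-y|^2)/\beta}\,d\bar\nu(y).
\]
So the difference to be estimated is at most $\sup_g|\int(f_g-f_g(0))\,d(\bar\mu-\bar\mu')|$. Up to bounded factors, the derivatives of $f_g(x)-|x|^2$ are cumulants of a probability measure on $X$. Hence $f_g-f_g(0)$ and its derivatives of order at most $s$ are bounded by $CR^s$ on $X$.

Cut $X$ into $O(R^{3d})$ cubes of side at most $R^{-2}$. On each cube, $f_g$ differs from its Taylor polynomial of degree $s-1$ at the center by at most $CR^sR^{-2s}=C\epsilon$. For each cube, record the moments of degree less than $s$, about the center, of the restriction of $\bar\mu$. These $O(R^{3d})$ numbers lie in $[-1,1]$. Round them to multiples of $\epsilon R^{-3d-s}$, and put two measures in the same class if the rounded values agree. This proves the claim.

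\textbf{2. A partition of $\mathcal R$.}
For $\beta\le\beta'$ we have $\OT_\beta\le\OT_{\beta'}\le(\beta'/\beta)\OT_\beta$. So on $\cP\times\cP$, the function $\lambda^{-1}S_\beta$ is uniformly Lipschitz in $(\beta,\lambda)\in[1/A,A]^2$. Fix $p_1,\dots,p_n\in\M$, and choose a realization of each $D\in\mathcal R$. Sort the elements of $\mathcal R$ by the classes of $\mu_{p_1},\dots,\mu_{p_n}$ and by the values of $\beta$ and $\lambda$, rounded to multiples of $\epsilon$. This gives at most $\exp(Cn\epsilon^{-3d/s}\log(1/\epsilon))$ groups. Within a group, each value $D(p_j,p_l)$ varies by at most $C\epsilon$.

\textbf{3. Counting.}
Suppose that the closure of $\mathcal R$ has an interior point $D_0$. Then, for some $k$ and $\eta>0$, it contains $D_0+E$ for all $E\in\cE$ with $\|E\|_{C^k}<\eta$. In a chart, choose points $p_1,\dots,p_n$ and bumps $\chi_j$ at scale $c/n$, with disjoint supports and $\chi_j(p_j)=1$. For each symmetric matrix $\sigma$ of zeros and ones with zero diagonal, let
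\[
E_\sigma:=n^{-k-1}\sum_{j\ne l}\sigma_{jl}\,\chi_j\otimes\chi_l .
\]
Then $\|E_\sigma\|_{C^k}=O(1/n)$. So for large $n$, there are $2^{n(n-1)/2}$ elements of $\mathcal R$, any two of which differ by at least $n^{-k-1}/2$ at some $(p_j,p_l)$.

Take $\epsilon=n^{-k-2}$ and $s=6d(k+2)$. For large $n$, these elements lie in different groups. But there are only $\exp(Cn^{3/2}\log n)$ groups, which is a contradiction.
\end{proof}

For part (ii), we compare $S_\beta$ with $W_2^2$. The lower bound below is a variant of \cite[Theorem 6.4]{Feng}, and our proof uses the same kind of self-coupling.

\begin{lemma}\label{lem:compare}
Let $\mu,\nu\in\cP_2(\R^d)$ and $a:=\sqrt{d\beta}$. Then
\[
W_2(\mu,\nu)-\tfrac32a\le\sqrt{S_\beta(\mu,\nu)}\le W_2(\mu,\nu)+a .
\]
\end{lemma}

\begin{proof}
By (S3), we may assume that both measures have finite support. Write $W=W_2(\mu,\nu)$ and $S=S_\beta(\mu,\nu)$.

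The optimal coupling $(X,X')$ for $\OT_\beta(\mu,\mu)$ has law $e^{-|x-x'|^2/\beta}d\sigma(x)\,d\sigma(x')$ for a finite measure $\sigma$. The function $(d\beta/2-|z|^2)e^{-|z|^2/\beta}$ is a positive multiple of $-\sum_j\partial_j^2e^{-|z|^2/\beta}$, so it is positive definite. Hence $\E|X-X'|^2\le a^2/2$. Gluing with a $W_2$-optimal coupling, as in (S3), gives
\[
\OT_\beta(\mu,\nu)\le\OT_\beta(\mu,\mu)+2aW+W^2 .
\]
Averaging with the same bound for $\nu$ yields $S\le(W+a)^2$.

Now let $(X,Y)$ be optimal for $\OT_\beta(\mu,\nu)$, and put $T:=(\E|X-Y|^2)^{1/2}\ge W$. Let $Z:=X+\xi$, where $\xi\sim\mathcal N(0,\frac\beta4I_d)$ is independent of $(X,Y)$. Let $X'$ be a conditionally independent copy of $X$ given $Z$. Then
\[
\E|X-X'|^2=2\,\E\big|X-\E[X|Z]\big|^2\le2\,\E|\xi|^2=a^2/2 .
\]
By data processing and the chain rule, $I(X;X')\le I(X;Z)\le I(X;Y)+I(X;Z\,|\,Y)$. Let $\mathsf h$ denote differential entropy, which is maximized by a Gaussian for a given second moment. Then
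\[
I(X;Z\,|\,Y)\le\mathsf h(Z-Y)-\mathsf h(\xi)\le\frac d2\log\Big(1+\frac{4T^2}{a^2}\Big)\le\frac{dT}a ,
\]
where we used $\log(1+t^2)\le t$ for $t\ge0$. Thus $\OT_\beta(\mu,\mu)\le\beta I(X;Y)+aT+a^2/2$, and the same holds for $\nu$. It follows that $S\ge T^2-aT-a^2/2$. Therefore $(T-a/2)^2\le S+a^2$, and $W\le T\le\sqrt S+\frac32a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Suppose that $D$ is realized in $\R^d$. Lemma \ref{lem:compare} and the triangle inequality for $W_2$ give $\vartheta\le4\sqrt{d\beta}$, which is the lower bound.

For the upper bound, apply Theorem \ref{thm:main} with $r=1$ and $\beta_1=1$, and let $C_D:=1/\lambda_0$. If $d\ge C_D/\beta$, there is a particle system on $\R$ with $S_1=D/(d\beta)$. By (S2), its $d$th tensor power has $S_1=D/\beta$. By (S1), dilating it by $\sqrt\beta$ gives $S_\beta=D$.
\end{proof}

\end{document}
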